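# Trading Speed for Metareasoning in Planning Under Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that plans online must decide when to think, and the world keeps moving while it does. Lin, Kolobov, Kamar and Horvitz showed that this metareasoning problem can be solved in time polynomial in the running time of a deterministic planner. Common planners, however, are randomized: their progress can be sampled but not foreseen. We determine how much metareasoning such planners require. Consider an MDP with $n$ states, a planner that runs for $t$ cycles, and an agent whose planner runs $\sigma$ times as fast as that of the optimal metareasoner. Over a wide range of parameters, we show that

$$(\log n)^{(1+o(1))\log t/\log\sigma}$$

simulations of the planner are necessary and sufficient to match the optimal metareasoner to any fixed accuracy. Our algorithm needs no assumption about how plans improve or how thinking changes the world. Polynomial-time metareasoning is thus possible with a speed-up of any fixed power of $\log n$, and impossible with a speed-up of $(\log n)^{o(1)}$. Under the randomized Exponential Time Hypothesis, the impossibility holds even when the planner is known to be BRTDP.

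## 1 Introduction

An anytime planner offers better actions the longer it runs, but running it has consequences. Consider an autonomous glider choosing a landing site. Every second of planning costs altitude, and some sites pass out of reach while others are being evaluated. Or consider a barge approaching a fork in a river. If it deliberates for too long, the current chooses a branch for it. In both cases the price of a computation depends on where it leaves the agent, and on what later computations will find.

Lin et al. [2015] gave a general model of such situations. The agent acts in a Markov decision process (MDP), and its planner advances only when it executes a designated action, NOP, which has its own costs and transitions. They proved that optimal metareasoning takes time polynomial in the planner's running time. Their proof traces the planner's run from beginning to end, so it needs that run to be deterministic and known. For a randomized planner, they point out that enumerating seeds can take exponential time. Their algorithms for the randomized planner BRTDP are myopic heuristics without a performance guarantee.

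This leaves open the case that motivates value-of-computation analysis: *how hard is it to decide when to think, if the results of thinking are uncertain?*

We answer this question using the criterion of Russell and Subramanian [1995], who compare an agent on a somewhat faster machine with the best agent on the original one. The answer is an exchange rate between the speed-up $\sigma$ and the number of times the metareasoner has to simulate the planner. We determine this rate up to a factor $1+o(1)$ in the exponent (Theorem 4). Table 1 lists some special cases.

| Speed-up $\sigma$ | Simulations needed |
|---|---|
| $1$ | at least $2^{\Omega(t/\log t)}$ |
| any constant above $1$ | $t^{\Theta(\log\log n)}$ |
| $(\log n)^\alpha$ | $t^{1/\alpha+o(1)}$ |
| $2^{\sqrt{\log t\,\log\log n}}$ | $\sigma^{1+o(1)}=t^{o(1)}$ |

*Table 1: The worst-case cost of matching the optimal metareasoner to a fixed accuracy, when $n$ is a suitable polynomial in $t$.*

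We first prove the lower bound. Below the threshold, there are problems on which the agent does hardly better than its default policy, although optimal metareasoning removes almost all of the cost. Under a standard complexity assumption, a corresponding bound holds for BRTDP itself.

We then give the algorithm. It spends the extra speed on *previewing* what the slower planner will find. A preview that extends a constant factor ahead groups the $t$ successive discoveries of the planner into $O(\log t)$ batches. Each batch multiplies the number of simulations by only $O(\log n)$. When thinking leaves the world state unchanged, the same idea gives an approximation scheme that needs no speed-up.

## 2 Related Work

Decision-theoretic control of computation goes back to Horvitz [1987] and Russell and Wefald [1991]. Hansen and Zilberstein [2001] decide when to stop an anytime algorithm by dynamic programming over a small performance profile. Hay et al. [2012] analyze the choice of computations before a single decision. Recent work learns when to plan from data [Budd et al., 2024; Muppidi et al., 2026]. Conitzer and Sandholm [2003] and Elboher et al. [2023] prove hardness for problems in which the agent chooses among several computations. Our agent has one planner and chooses only when to run it. The closest result is Theorem 2 of Lin et al. [2015]. We know of no earlier efficient algorithm with a guarantee for arbitrary randomized planners in their model.

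Several of our tools come from other areas. Extra speed as a substitute for foresight is familiar from scheduling [Kalyanasundaram and Pruhs, 2000], and geometric schedules from the composition of anytime algorithms [Russell and Zilberstein, 1991]. Revealing information early to bound an optimal cost is an information relaxation [Brown et al., 2010]. Our observation is that a faster agent can actually execute a relaxed policy that has only logarithmically many stages.

We evaluate those stages by nested sampling [Kearns et al., 2002], in a recursive multilevel form [Giles, 2008; Syed and Wang, 2023]. Simulation algorithms that avoid exponential dependence on the horizon are known for optimal stopping [Goldberg and Chen, 2018] and for packing [Cetin et al., 2025]. Neither covers general controlled dynamics.

Our lower bounds treat control as a game against nature [Papadimitriou, 1985]. They use the sum-check protocol of Lund et al. [1992], and the query argument for polynomial summation of Juma et al. [2009] and Aaronson and Wigderson [2009].

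## 3 Preliminaries

The *base problem* is a stochastic shortest path (SSP) MDP $M=\langle S,A,T,C,s_0,s_g\rangle$ with $n=|S|\ge2$ states and nonnegative costs. Some policy reaches the goal with probability 1 from every state, and any policy that fails to do so has infinite cost from some state. Such MDPs can be solved by linear programming [Bertsekas and Tsitsiklis, 1996]. The available actions may depend on the state, but always include NOP. The costs and transitions of NOP are arbitrary.

A *planner* $B$ is a random sequence of configurations $\chi_0,\chi_1,\ldots,\chi_t$ from a finite set, one per thinking cycle. We take $t\ge2$, let $\chi_0$ be fixed, and put $\chi_k=\chi_t$ for $k>t$. Each configuration records its predecessors, so the sequence is Markov without loss of generality. As in the formal model of Lin et al., it is independent of the agent's movements. A polynomial-time function $f(s,\chi)$ gives the action that configuration $\chi$ recommends in state $s$.

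In the metareasoning problem $\mathtt{Meta}_B(M)$, an agent that has executed $k$ NOPs sees $\chi_k$. In state $s$ it executes either NOP or $f(s,\chi_k)$. We write $\mathrm{OPT}$ for the least expected cost of reaching the goal in this problem. We call $f(\cdot,\chi_0)$ the *default policy*, and let $H$ be a known upper bound on its expected cost from every state.

Logarithms are to base 2 unless written $\ln$. For a random vector $Z\in\mathbb R^n$, put $\|Z\|=(\mathbb E\|Z\|_\infty^2)^{1/2}$. We use the following form of Nemirovski's inequality [Dümbgen et al., 2010]. If $Z_1,\ldots,Z_w$ are independent and have mean zero, then

$$\Big\|\sum_u Z_u\Big\|^2\le 8\ln(2n)\sum_u\|Z_u\|^2. \tag{1}$$

## 4 Formalization and Lower Bounds for Metareasoning at a Given Speed

The MDP $\mathtt{Meta}_B(M)$ can have exponentially many states, so we let the metareasoner sample it.

**Definition 1.** *Let $\sigma\ge1$. A $\sigma$-speed agent that has executed $k$ NOPs has seen $\chi_0,\ldots,\chi_{\lfloor\sigma k\rfloor}$. In state $s$ it may execute NOP, or $f(s,\chi_i)$ for any configuration it has seen. It knows $M$, $f$, $t$ and $H$, and may use randomness. It learns about the distribution of $B$ through* simulations. *A simulation takes a possible configuration $\chi_k$, with $k<t$, and returns a fresh sample of $\chi_{k+1},\ldots,\chi_t$ conditional on it.*

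Simulations serve as the agent's performance profile. They show what the planner might find, and their randomness is independent of the real run. We count them over a whole episode. As in the complexity analysis of Lin et al., the metareasoner's work is measured separately and is not charged through NOP.

**Theorem 1.** *Let $\sigma\ge1$, $K>0$ and $0<\gamma<1$, and let $h\ge2$ and $R\ge1$ be integers. For some $\mu=O(h\log(hR/\gamma))$ and $t\le3\mu R\sigma^R$, there are a deterministic acyclic MDP with at most $t\,2^{O(\mu)}$ states and a family of $t$-cycle planners such that:*

1. *For every planner in the family, $\mathrm{OPT}=1$ and we may take $H=K+1$.*
2. *Every $\sigma$-speed agent that makes fewer than $h^R$ simulations has expected cost at least $(1-\gamma)K$ for some planner in the family.*

The MDP makes the agent commit to a claim, and then checks the claim using random choices that the planner has yet to make. Since thinking moves the agent forward, it cannot learn these choices before committing.

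**Scripts.** A *script* is an acyclic graph with a first node and two sinks, *accept* and *reject*. Every other node $u$ has successors $u_0,u_1$ and is either a *choice* node or a *test* node. A test node names a bit produced by the planner. We turn a script into an MDP as follows. All moves are free unless a cost is given.

- At $s_0$, the only action is NOP. It costs 1 and leads to the first node.
- At a choice node $u$, NOP leads to $u_0$. The recommended action, $\mathtt{alt}$, leads to an extra state whose only action is a NOP to $u_1$.
- At a test node $u$, action $\mathtt{go}_j$ leads to $u_j$, and NOP leads to the goal at cost $K$. The planner recommends NOP until it has produced the named bit. It then recommends $\mathtt{go}_j$, where $j$ is that bit.
- At the sinks, the only action is a NOP to the goal. It is free at *accept* and costs $K$ at *reject*.

Thus the agent selects either successor of a choice node using exactly one NOP. It can pass a test node only by following the true bit. We call the number of NOPs executed so far the *count*.

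**The sum-check script.** Let $F$ be a field with $2^b$ elements and let $D\subseteq F$. Let $P\in F[x_1,\ldots,x_R]$ have degree at most $d$ in each variable, and put

$$\Sigma(P)=\sum_{x\in D^R}P(x).$$

A univariate polynomial of degree at most $d$ takes $\mu=(d+1)b$ bits to write. The planner tosses one fair coin per cycle. Define

$$a_0=1,\qquad a_i=\lfloor\sigma(a_{i-1}+\mu)\rfloor+b,\qquad t=a_R.$$

Since $a_i\le\sigma(a_{i-1}+2\mu)$, we have $t\le3\mu R\sigma^R$. Round $i=1,\ldots,R$ begins at count $a_{i-1}$ and has three parts.

1. Using $\mu$ choice nodes, the agent writes a polynomial $g_i$ of degree at most $d$. If $i>1$ and $\sum_{x\in D}g_i(x)\ne g_{i-1}(r_{i-1})$, the script rejects.
2. Choice nodes with identical successors advance the count to $a_i$.
3. Test nodes read coins $a_i-b+1,\ldots,a_i$ as an element $r_i\in F$. The script then forgets everything except $g_i(r_i)$.

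After round $R$, further test nodes determine $P(r_1,\ldots,r_R)$. The script accepts if and only if this value equals $g_R(r_R)$. Before these final tests, a node needs to store only the count and $O(\mu)$ bits, so there are at most $t\,2^{O(\mu)}$ such nodes.

**Lemma 1.** *Some policy for $\mathtt{Meta}_B(M)$ always reaches* accept. *For every $\sigma$-speed agent, even one that knows $P$,*

$$\Pr\Big[\text{accept and }\sum_{x\in D}g_1(x)\ne\Sigma(P)\Big]\le Rd/|F|.$$

*Proof.* Let

$$P_i(x)=\sum_{x_{i+1},\ldots,x_R\in D}P(r_1,\ldots,r_{i-1},x,x_{i+1},\ldots,x_R).$$

The policy that writes $g_i=P_i$ passes every check. Each bit it tests has been produced by the time it is needed.

A $\sigma$-speed agent finishes $g_i$ at count $a_{i-1}+\mu$. By then it has seen at most $a_i-b$ coins. Hence $r_i$ is uniform and independent of $g_i$ and $P_i$. The probability that $g_i\ne P_i$ but $g_i(r_i)=P_i(r_i)$ is therefore at most $d/|F|$.

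Suppose this happens in no round, and that $\sum_Dg_1\ne\Sigma(P)$. Then $g_1\ne P_1$. If $g_i\ne P_i$ and the next round's check is passed, then

$$\sum_Dg_{i+1}=g_i(r_i)\ne P_i(r_i)=\sum_DP_{i+1},$$

so $g_{i+1}\ne P_{i+1}$. A run that reaches the final check thus has $g_R(r_R)\ne P(r_1,\ldots,r_R)$ and is rejected. A union bound over the rounds completes the proof. ∎

*Proof of Theorem 1.* Take $d=2(h-1)$, the least $b$ with $2^b\ge(Rd+1)/\gamma$, and any $D$ of size $h$. There is one planner for each $P$. It tosses its coins, and in its last configuration also produces the $b$ bits of $P(r_1,\ldots,r_R)$. The final test nodes read these bits. Neither $M$ nor $f$ depends on $P$. Lemma 1 gives $\mathrm{OPT}=1$, and no run costs more than $K+1$.

Choose $P$ uniformly, and fix all other randomness. Each simulation reveals at most one value of $P$, and the real run reveals none before $g_1$ is complete. So $g_1$ is determined by the values of $P$ on an adaptively chosen set $Z\subseteq F^R$ with $|Z|<h^R$. Given these values, $P$ is uniform on a coset of the space $W$ of polynomials that have individual degrees at most $d$ and vanish on $Z$.

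We claim that the linear functional $\Sigma$ is nonzero on $W$. The polynomials with individual degrees below $h$ form a space of dimension $h^R$, so some nonzero $G$ among them vanishes on $Z$. By uniqueness of interpolation, $G(z)\ne0$ for some $z\in D^R$. Let $I_z$ have individual degrees below $h$, equal 1 at $z$, and vanish on the rest of $D^R$. Then $GI_z\in W$ and $\Sigma(GI_z)=G(z)\ne0$.

Consequently $\Sigma(P)$ is conditionally uniform, and equals $\sum_Dg_1$ with probability $1/|F|$. By Lemma 1, the agent reaches *accept* with overall probability at most $(Rd+1)/|F|\le\gamma$. This bound must hold for some fixed $P$. Every run that misses *accept* costs at least $K$. ∎

Taking $\sigma=1$ and $h=2$ gives the first row of Table 1.

Theorem 1 uses a specially designed planner and hides its code. Neither feature is the source of the difficulty. The randomized Exponential Time Hypothesis (rETH) states that, for some $c_0>0$, no bounded-error algorithm decides 3SAT on $m$ variables in time $2^{c_0m}$.

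**Theorem 2.** *Let the planner be BRTDP, with one trial from $s_0$ per cycle. Let $N$ be the length of the input, which consists of the MDP, the initial bounds and a trial budget in unary. Assuming rETH, there is $c>0$ such that, for every constant $\Gamma\ge1$, none of the following can guarantee expected cost at most $\Gamma\cdot\mathrm{OPT}$:*

1. *a $1$-speed agent running in time $2^{N^c}$;*
2. *a $\sigma$-speed agent running in time $N^{c\log\log N/\log\sigma}$, for a fixed rational $\sigma>1$;*
3. *a polynomial-time agent with an efficiently computable speed $\sigma(N)=(\log N)^{o(1)}$.*

*This holds for acyclic MDPs with bounded costs, the zero lower bound and a monotone upper bound.* (The proof is in the appendix.)

## 5 An Algorithm for Near-Optimal Metareasoning

We now give an algorithm that meets the bound of Theorem 1 on every MDP and for every planner.

**Theorem 3.** *There is an absolute constant $c$ with the following property. For every $\sigma>1$ and $0<\delta\le H$, a $\sigma$-speed agent achieves expected cost at most $\mathrm{OPT}+\delta$ using at most*

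$$(c\log n)^{\lceil\log t/\log\sigma\rceil}\,(H/\delta)^3$$

*simulations. Its running time is this bound times a polynomial in $t$, $\log(H/\delta)$ and the sizes of $M$ and of a configuration.*

### 5.1 Previewing the Planner

Put $k_0=0$ and

$$k_j=\min\{t,\lfloor\sigma(k_{j-1}+1)\rfloor\},$$

and let $R$ be the first index with $k_R=t$. If $j\ge1$ and $k_j<t$, then $t\ge k_j+1>\sigma(k_{j-1}+1)\ge\sigma^j$. Hence $R\le\lceil\log t/\log\sigma\rceil$.

Divide the counts into *blocks*. Block 0 is $\{0\}$. For $0<j<R$, block $j$ is $\{k_{j-1}+1,\ldots,k_j\}$. Block $R$ contains all later counts. Write $X_j=\chi_{k_j}$.

In the *block problem*, the agent learns $X_j$ on entering block $j$. Throughout that block it may execute NOP or any action recommended by one of $\chi_0,\ldots,\chi_{k_j}$.

**Lemma 2.** *The optimal cost of the block problem is at most $\mathrm{OPT}$. A $\sigma$-speed agent can execute any policy for the block problem at the same expected cost.*

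*Proof.* At every count, the block problem offers all the information and actions offered by $\mathtt{Meta}_B(M)$. This gives the first claim. A $\sigma$-speed agent enters block $j\ge1$ at count $k_{j-1}+1$, when it has already seen $\chi_{k_j}$. It can therefore follow the block policy, ignoring later configurations until the next block. ∎

The faster agent executes exactly the actions of the block policy, including its NOPs. This is why we need no assumption about what NOP does to the world.

No information about the planner arrives within a block. For $j<R$, a value $X$ of $X_j$ and a vector $y\in\mathbb R^S$, consider the SSP whose states are the pairs of a world state and a count in block $j$. It ends when the agent reaches the goal or leaves the block. Leaving the block in a non-goal state $s$ incurs an additional charge $y(s)$. Let $\Phi_j(X,y)\in\mathbb R^S$ be the optimal costs from the first count of the block.

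This SSP has $O(nt)$ states. The charge is paid at most once, so replacing $y$ by $y'$ changes the cost of each proper policy by at most $\|y-y'\|_\infty$. In particular,

$$\|\Phi_j(X,y)-\Phi_j(X,y')\|_\infty\le\|y-y'\|_\infty. \tag{2}$$

Let $v_j(X)$ be the vector of optimal costs in the block problem on entering block $j$ with $X_j=X$. We obtain $v_R(X)$ by solving $M$ restricted to the permitted actions. For $j<R$, backward induction gives

$$v_j(X)=\Phi_j(X,y_j(X)),\qquad y_j(X)=\mathbb E[v_{j+1}(X_{j+1})\mid X_j=X].$$

All these vectors lie in $[0,H]^S$, because the default policy is always available.

### 5.2 Estimating the Value of Further Computation

It remains to estimate $y_j$. Asking for high accuracy in every recursive sample would raise the cost of that accuracy to the power $R$. We instead combine many rough estimates with a few accurate corrections.

Let $w=\lceil36^2\cdot8\ln(2n)\rceil$. For each accuracy level $\ell\ge0$, we define a random estimate $V_j^\ell(X)$ of $v_j(X)$. Put $V_j^0(X)=0$, and put $V_R^\ell(X)=v_R(X)$ for $\ell\ge1$. For $j<R$ and $\ell\ge1$, proceed as follows.

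1. For each $i=1,\ldots,\ell+1$, generate $w\,6^{\ell+1-i}$ independent copies of
$$\Delta_i=V_{j+1}^{i}(X')-V_{j+1}^{i-1}(X').$$
Each copy uses one simulation to draw $X'$ from the distribution of $X_{j+1}$ given $X_j=X$.
2. Let $Y_j^\ell(X)$ be the sum over $i$ of the averages of these copies.
3. Return $V_j^\ell(X)=\Phi_j(X,Y_j^\ell(X))$.

**Lemma 3.** *For all $j$, $\ell$ and $X$, we have $\|V_j^\ell(X)-v_j(X)\|\le H2^{-\ell}$. For $j<R$ and $\ell\ge1$, we also have $\|Y_j^\ell(X)-y_j(X)\|\le H2^{-\ell}$. Computing $V_j^\ell(X)$ takes at most $(37w)^{R-j}8^\ell$ calls of the procedure, and no more simulations than calls.*

*Proof.* The claims are immediate if $j=R$ or $\ell=0$. Otherwise, assume they hold for $j+1$ at every level.

The expectations of the $\Delta_i$ telescope to $\mathbb E\,V_{j+1}^{\ell+1}(X')$. Hence the bias of $Y_j^\ell(X)$ is at most $H2^{-\ell-1}$ in every coordinate.

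Both terms of $\Delta_i$ estimate $v_{j+1}(X')$. Thus $\|\Delta_i\|\le3H2^{-i}$ and $\|\Delta_i-\mathbb E\Delta_i\|\le6H2^{-i}$. By (1), the $i$-th average differs from its expectation, in the norm $\|\cdot\|$, by at most

$$6H2^{-i}\sqrt{\frac{8\ln(2n)}{w\,6^{\ell+1-i}}}\le\frac{H2^{-\ell-1}}6\left(\frac2{\sqrt6}\right)^{\ell+1-i}.$$

Since $\sum_{u\ge0}(2/\sqrt6)^u<11/2$, the triangle inequality gives

$$\|Y_j^\ell(X)-y_j(X)\|\le\Big(1+\frac{11}{12}\Big)H2^{-\ell-1}=\frac{23}{24}H2^{-\ell}. \tag{3}$$

By (2), the same bound holds for $V_j^\ell(X)$.

With $a=(37w)^{R-j-1}$, the number of calls is at most

$$1+\sum_{i=1}^{\ell+1}w\,6^{\ell+1-i}a\,(8^i+8^{i-1})\le1+36wa\,8^\ell\le37wa\,8^\ell.$$

Each simulation is followed by two calls of its own. ∎

The slack in (3) lets us round each level-$\ell$ output to a multiple of $H2^{-\ell}/100$. All numbers then have polynomial length.

### 5.3 Putting the Pieces Together

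*Proof of Theorem 3.* Let $\ell=\lceil\log(2RH/\delta)\rceil$. On entering block $j<R$, the agent computes $Y=Y_j^\ell(X_j)$ with fresh randomness. It then follows a policy attaining $\Phi_j(X_j,Y)$. In block $R$ it follows a policy attaining $v_R(X_R)$. By Lemma 2, a $\sigma$-speed agent can do this.

Let $J_j(X)$ be the vector of the agent's expected remaining costs on entering block $j$ with $X_j=X$. We show that, in every coordinate,

$$J_j(X)\le v_j(X)+2(R-j)H2^{-\ell}.$$

This holds for $j=R$. For $j<R$, fix $Y$ and evaluate the chosen policy with the true terminal charge $y_j(X)$. Its cost is at most

$$\Phi_j(X,Y)+\|Y-y_j(X)\|_\infty\le v_j(X)+2\|Y-y_j(X)\|_\infty.$$

Given $X_j$, the state in which the agent leaves the block is independent of $X_{j+1}$. By induction, its expected cost from there exceeds the charge $y_j(X)$ by at most $2(R-j-1)H2^{-\ell}$. Averaging over $Y$ and applying Lemma 3 proves the claim.

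At $j=0$, Lemma 2 now bounds the expected cost by $\mathrm{OPT}+\delta$. The total number of calls is at most

$$\sum_{j<R}(37w)^{R-j}8^\ell\le2(37w)^R(4RH/\delta)^3\le(c\log n)^R(H/\delta)^3.$$

Each call solves at most one SSP with $O(nt)$ states. ∎

For any fixed $\alpha>0$, speed $\sigma=(\log n)^\alpha$ makes the running time polynomial in $t$, $H/\delta$ and the sizes of $M$ and a configuration. This is the counterpart, for all randomized planners, of the polynomial bound of Lin et al.

We can now state the exchange rate. Let $Q_\varepsilon(n,t,\sigma)$ be the least number of simulations with which a $\sigma$-speed agent can guarantee expected cost at most $\mathrm{OPT}+\varepsilon H$ on all problems with at most $n$ states and $t$ cycles.

**Theorem 4.** *Fix $\varepsilon,\beta\in(0,1)$. Let $t=\lfloor n^\beta\rfloor$ and $1+1/\log n\le\sigma\le n^{o(1)}$. Then, as $n\to\infty$,*

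$$Q_\varepsilon(n,t,\sigma)=(\log n)^{(1+o(1))\log t/\log\sigma}.$$

*Proof.* Since $\log t/\log\sigma\to\infty$, the upper bound follows from Theorem 3 with $\delta=\varepsilon H$.

For the lower bound, choose constants $\gamma$ and $K$ with $(1-\gamma)K>1+\varepsilon(K+1)$. Apply Theorem 1 with

$$h=\left\lfloor\frac{\log n}{(\log\log n)^2}\right\rfloor,\qquad R=\left\lfloor\frac{\log(t/\log^4n)}{\log\sigma}\right\rfloor.$$

Here $R=O(\log^2n)$, so $\mu=O(h\log\log n)=o(\log n)$. For large $n$, the planners use at most $3\mu R\sigma^R\le t$ cycles, and the MDP has at most $t\,n^{o(1)}\le n$ states. The agent therefore needs at least $h^R=(\log n)^{(1-o(1))\log t/\log\sigma}$ simulations. ∎

The leading exponent does not depend on $\varepsilon$. In the worst case, coming within $0.99H$ of the optimum takes essentially as many simulations as coming within $0.01H$.

### 5.4 Two Extensions

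**Thinking in place.** In two of the four experimental domains of Lin et al., NOP leaves the world state unchanged. In such domains the agent can pay for its preview.

**Corollary 1.** *Suppose NOP never changes the world state, and let its cost depend arbitrarily on that state. For every $0<\varepsilon\le1$, a $1$-speed agent achieves expected cost at most $(1+\varepsilon)(\mathrm{OPT}+\delta)$ with $(c\log n)^{O(\log t/\varepsilon)}(H/\delta)^3$ simulations.*

*Proof.* Imitate the agent of Theorem 3 with $\sigma=1+\varepsilon$. Draw $\theta$ uniformly from $[0,1)$, and replace the $k$-th NOP by $\lfloor\sigma k+\theta\rfloor-\lfloor\sigma(k-1)+\theta\rfloor$ NOPs. After $k$ replacements the planner has run at least $\lfloor\sigma k\rfloor$ cycles, as required. The imitated trajectory is independent of $\theta$, and each replacement has expected length $\sigma$. ∎

**Computations as evidence.** In another common model [Hay et al., 2012], every action is permitted and computations give evidence about unknown costs. Theorems 1, 3 and 4 carry over to its sequential form.

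Let $C$ be random, correlated with the configurations, and unobserved during the episode. Suppose that each configuration $\chi$ supplies $\mathbb E[C\mid\chi]$. Suppose also that every realization of $C$ gives an SSP in which a fixed default policy costs at most $H$.

For the upper bound, use the costs $\mathbb E[C\mid X_j]$ in block $j$. An action in that block depends only on $X_j$ and on randomness independent of $C$. The substitution therefore preserves expected costs, and the proof is unchanged.

For the lower bound, permit both actions $\mathtt{go}_j$ at a test node and give the wrong one cost $K$. Have the last configuration produce a uniform $\rho\in F$ together with $P(r_1,\ldots,r_R)+\rho$, and let the final tests read both. Every bit not yet produced is then conditionally fair, so the expected costs reveal nothing further about $P$. A run avoids paying $K$ only by following the true bits to *accept*, and the proof of Theorem 1 applies.

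## 6 Conclusion and Future Work

We have determined how many simulations metareasoning needs when the outcome of planning is uncertain. At equal speed, the number can be exponential. Any constant speed-up makes it almost polynomial, and a speed-up of a power of $\log n$ is necessary and sufficient to make it polynomial. The algorithm works whatever thinking costs and wherever it carries the agent.

Three limitations remain. First, we measure the metareasoner's work without charging it in the MDP, so these results do not remove the infinite regress described by Lin et al. Second, the algorithm needs the planner's run to be independent of the agent's position. This holds in their formal model, but not for planners that start each trial from the current state. Third, our constants are large, and we make no claim about practical performance. It is also open whether Corollary 1 can be improved to polynomial time for fixed $\varepsilon$, since our lower bounds rely on NOP moving the agent.

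## A Appendix

### A.1 Proof of Theorem 2

We choose an explicit polynomial for the sum-check script, and then make BRTDP supply the coins.

**The hard problem.** Under rETH, there is $c_1>0$ such that no bounded-error algorithm computes the parity of the number of satisfying assignments of a 3CNF formula with $m$ clauses in time $2^{c_1m}$. This follows from the isolation lemma of Calabro et al. [2008] and the counting version of the sparsification lemma in Dell et al. [2014].

Replacing the occurrences of a variable by copies, linked in a cycle of implications, preserves the number of solutions. After changing $c_1$, the bound therefore holds for formulas with $m$ variables in which each variable occurs at most three times.

Given such a formula, split its variables into $R=\lceil m/\lambda\rceil$ groups of size $\lambda$, padding with variables fixed by unit clauses. Put $h=2^\lambda$ and $d=3\lambda(h-1)$. Take the smallest field $F$ of characteristic 2 with $|F|\ge10Rd$, and identify a subset $D\subseteq F$ with $\{0,1\}^\lambda$.

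Represent each variable of group $i$ by the polynomial in $x_i$, of degree below $h$, that equals the corresponding coordinate on $D$. Represent its negation by one minus that polynomial, and put

$$P=\prod_{\text{clauses}}\Big(1-\prod_{\text{literals }p}(1-p)\Big).$$

The individual degrees of $P$ are at most $d$, and $\Sigma(P)$ is the required parity.

The script evaluates $P(r_1,\ldots,r_R)$ one clause at a time, rereading the coins of at most three of the $r_i$. It stores a clause index and at most five field elements. The whole script thus tests only coins, and has $L\le mt\,2^{O(\mu)}$ nodes.

**BRTDP.** The algorithm of McMahan et al. [2005] maintains bounds $\underline V\le V^*\le\overline V$, and recommends an action greedy for $\overline V$. At each state of a trial, it backs up both bounds and takes an action greedy for $\underline V$. It weights each successor by its transition probability times its gap $\overline V-\underline V$, and samples a successor in proportion to these weights. The trial ends when the total weight is below the gap at $s_0$ divided by a parameter $\tau$. The visited states are then backed up in reverse order. Any $\tau\ge2$ will do.

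**The MDP.** Let $K=\lceil50\Gamma\rceil+1$, $\eta=1/(LK)$ and $t'=\lceil\sigma t\rceil$. Modify the MDP of the script as follows.

- At $s_0$, NOP costs 3. For $k=1,\ldots,t'$, a new action $k$ costs $1+k/t'$ and leads to a new state $q_k$.
- At $q_k$, the only action is a free NOP, leading to $z_{k,0}$ or $z_{k,1}$ with equal probability. At $z_{k,j}$, the only action is a NOP to the goal, of cost $K-1$.
- At each choice node, NOP costs $\eta$. The NOP at its extra state remains free.
- At a test of coin $k$, NOP costs $K-\eta/2$. Action $\mathtt{go}_j$ leads to $z_{k,j}$ with probability $\eta$, and otherwise to its usual successor.

Initially $\underline V=0$, and $\overline V=K$ at all non-goal states except that $\overline V(s_0)=K+2$. Each non-goal state has an action whose upper Q-value is at most the state's bound, so $\overline V$ is monotone. Set the trial budget to $t'$.

We claim that trial $k\le t'$ visits exactly $s_0$, $q_k$ and a uniformly random one of $z_{k,0},z_{k,1}$. Suppose the earlier trials did so. Each earlier $q_i$ then has lower bound $(K-1)/2$. Action $k$ therefore has the unique smallest lower Q-value at $s_0$, namely $1+k/t'\le2$.

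The gaps at $q_k$, $z_{k,0}$ and $z_{k,1}$ all equal $K$, while the gap at $s_0$ is positive and at most $K+2$. So the trial continues to a uniformly random $z_{k,j}$, sets both of its bounds to $K-1$, and ends. The reverse backups set $\underline V(q_k)=(K-1)/2$. This proves the claim. We call $j$ the $k$-th coin. A larger budget would change nothing, because the agent sees at most $t'$ trials while it is in the script.

The bounds at script states never change during these trials. At a choice node, $\mathtt{alt}$ has upper Q-value $K$ and NOP has $K+\eta$, so $\mathtt{alt}$ is recommended. At a test of coin $k$, both actions $\mathtt{go}_j$ have upper Q-value $K$ before trial $k$, so NOP is recommended. Afterwards, the action matching the coin has upper Q-value $K-\eta$ and is the unique recommendation.

These are the recommendations assumed in Section 4. The new transitions only remove the agent from the script, so the probability bound in Lemma 1 still holds.

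**The reduction.** The policy that writes $g_i=P_i$ pays 3 at the start and at most $L\eta\le1$ at choice nodes. It leaves the script early with probability at most $L\eta=1/K$, and then pays $K-1$. Thus $\mathrm{OPT}\le5$.

Every run that misses *accept* costs at least $K-1\ge50\Gamma$. An agent with expected cost at most $\Gamma\cdot\mathrm{OPT}$ therefore reaches *accept* with probability at least $9/10$. By Lemma 1, its first polynomial satisfies $\sum_Dg_1=\Sigma(P)$ with probability at least $4/5$. Simulating one episode thus computes the parity, in time polynomial in $N$ and in the agent's running time.

It remains to choose $\lambda$. In all cases $N\le(m\sigma t\,2^\mu)^{O(1)}$ and $t\le3\mu R\sigma^R$.

For part 1, take $\lambda=1$. Then $\mu=O(\log m)$ and $N=m^{O(1)}$. For small enough $c$, the reduction takes time $2^{o(m)}$.

For parts 2 and 3, take $\lambda=\lfloor(\log m)/4\rfloor$. Then $\mu=O(m^{1/3})$ and $R=O(m/\log m)$. If $\sigma$ is bounded away from 1, then for an absolute constant $c_2$ and all large $m$,

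$$\log N\le c_2\,\frac{m\log\sigma}{\log m}.$$

For fixed $\sigma$, this gives $\log\log N\le\log m$, and hence $N^{c\log\log N/\log\sigma}\le2^{cc_2m}$. A small enough $c$ contradicts rETH, which proves part 2.

For part 3, fix a small $\alpha>0$ and build the MDP for speed $\lceil m^\alpha\rceil$. Then $N\le2^{O(\alpha m)}$. For large $m$, the agent's speed $(\log N)^{o(1)}$ is at most $m^\alpha$, so Lemma 1 applies to it. A polynomial-time agent would compute the parity in time $2^{O(\alpha m)}$. For small enough $\alpha$, this again contradicts rETH. ∎
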